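# Symbolic Dynamic Programming for First-Order Markov Games, and the Circuit Complexity of Approximate Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symbolic dynamic programming solves a discounted first-order MDP to any fixed accuracy with one set of formulae for all domains. We study when this remains possible against an opponent who moves simultaneously. For discounted zero-sum games on finite domains, we give a symbolic value iteration that produces first-order value bounds and mixed policies. It reaches any fixed accuracy, uniformly in the number of objects, on every transition-closed class of states whose definable families have bounded VC dimension. For unary fluents on a hereditary class of graphs, this condition is also necessary for all games to be solvable. Necessity rests on a tight bound for matrix games. Fix $0<\alpha<\beta<1$. For every depth $d$ above a constant, the smallest unbounded fan-in Boolean circuit that distinguishes $n\times n$ zero-one games of value at most $\alpha$ from those of value at least $\beta$ has size $2^{\Theta(\log n+(\log n/d)^2)}$. Thus the optimal size at constant depth is $n^{\Theta(\log n)}$, and the optimal depth at polynomial size is $\Theta(\sqrt{\log n})$.

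## 1 Introduction

A relational planning domain describes infinitely many decision problems, one for each collection of objects. Boutilier, Reiter and Price [2001] showed how to solve them together. Their *symbolic dynamic programming* performs value iteration on first-order formulae and enumerates neither states nor actions. Later work supplied decision diagrams [Wang *et al.*, 2008], linear approximations [Sanner and Boutilier, 2009] and a treatment of some exogenous events [Joshi *et al.*, 2013]. Actions need not be enumerated because a maximum can be expressed by a quantifier: a state is worth at least $v$ if *there exists* an action worth at least $v$.

This device fails when the agent must randomize. That happens when an opponent moves at the same time, or when nature picks an object with unknown probabilities and the agent wants a worst-case guarantee. The maximum then becomes the value of a matrix game whose rows and columns are ground actions. Finzi and Lukasiewicz [2004] introduced relational Markov games and a symbolic value iteration for them. To our knowledge, it has not been determined when the minimax step has a description that is independent of the number of ground actions.

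Plain first-order logic cannot approximate the value of every matrix, since by the zero-one law it cannot even estimate the density of a random matrix. That obstacle is superficial, however. Once the objects are numbered and arithmetic is available, first-order formulae can approximate averages [Ajtai, 1993]. The real question is whether approximate minimax is harder than approximate averaging. It cannot be much harder, because an $n\times n$ game has near-optimal strategies supported on $O(\log n)$ actions [Althöfer, 1994; Lipton and Young, 1994]. Trying all of these takes a circuit of depth three and size $n^{O(\log n)}$. Alternatively, $O(\log n)$ rounds of randomized multiplicative weights suffice [Grigoriadis and Khachiyan, 1995].

In this paper we answer the question and draw the consequences for dynamic programming. All results concern finite domains and fixed additive accuracy.

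1. We give a symbolic algorithm for discounted zero-sum games. Its bounds are always valid. They can be made uniformly close on every transition-closed class of states that is *NIP*, meaning that each formula defines a family of bounded VC dimension (Theorem 1).
2. We determine the trade-off between size and depth for circuits that approximate the value of an $n\times n$ game (Theorem 2). At constant depth, enumerating small supports is optimal up to the constant in the exponent. At polynomial size, depth $\Theta(\sqrt{\log n})$ is necessary and sufficient.
3. For games with unary fluents on a hereditary class of graphs, we obtain a dichotomy (Theorem 3). Either the algorithm solves every game on the class, or some one-shot game has no nontrivial first-order approximation, whatever built-in relations are added.

The first result combines decision-theoretic regression with the known fact that games of bounded VC dimension have small near-optimal supports, used for instance by Moran and Yehudayoff [2016]. The third uses the structure theorem of Dreier *et al.* [2024].

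The main new work is in the second result. We know of no earlier superpolynomial lower bound for constant-depth circuits at constant accuracy. Bounds for parallel boosting [Karbasi and Larsen, 2024; Lyu *et al.*, 2024; da Cunha *et al.*, 2024] are related, but they count calls to an oracle. Our lower bound uses a switching lemma [Håstad, 1986] that measures width in vertices [Beame, 1990] and is proved by encoding [Razborov, 1995]. The difficulty is that our restrictions must make the discarded actions visibly bad, so the fixed entries reveal which entries remain free. Our upper bound simulates many rounds from samples drawn in advance, an idea also found in parallel boosting and in [Ghaffari and Uitto, 2019].

Section 2 reviews Markov games and Section 3 gives their first-order representation. Section 4 derives the symbolic algorithm. Section 5 proves the circuit bounds and can be read on its own. Section 6 proves the dichotomy, and Section 7 lists open questions.

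## 2 Markov Games

The *value* of a real matrix $M$ is

$$\mathrm{val}(M)=\max_\mu\min_c M(\mu,c)=\min_\nu\max_r M(r,\nu),$$

where $\mu$ and $\nu$ are distributions on the rows and columns, and $M$ is extended by expectation. We say that $\mu$ *guarantees* $v$ if $M(\mu,c)\ge v$ for every column $c$.

A zero-sum *Markov game* has finitely many states. In state $s$, the agent chooses an action $a$ while the opponent chooses $b$. The agent receives $R(s,a,b)\in[0,1]$, and the next state $s'$ is drawn with probability $\Pr(s,a,b,s')$. The agent maximizes, and the opponent minimizes, the expectation of $(1-\gamma)\sum_t\gamma^tR_t$, where $0\le\gamma<1$. The game is *one-shot* if $\gamma=0$. For a function $V$ on states, define

$$Q^V(s,a,b)=(1-\gamma)R(s,a,b)+\gamma\sum_{s'}\Pr(s,a,b,s')V(s').\tag{1}$$

The value function $V^*$ of the game is the unique solution of $V^*(s)=\mathrm{val}(Q^{V^*}(s,\cdot,\cdot))$ [Shapley, 1953]. It takes values in $[0,1]$.

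## 3 First-Order Representation of Markov Games

### 3.1 Actions and Case Statements

We use the representation of [Boutilier *et al.*, 2001], with a second player and with situation arguments suppressed. A *state* is a finite nonempty structure over a fixed finite relational vocabulary. Finiteness matters here, since the game of naming the larger integer has no value.

Each player has finitely many action types, with object parameters and first-order preconditions. Each has an executable action in every state. We write $\exists a$ for the disjunction over types, with the parameters quantified and the precondition imposed. A formula $\phi(a,b)$ stands for one formula per pair of types.

A *case statement* $case[\phi_1,v_1;\dots;\phi_m,v_m]$ consists of mutually exclusive and exhaustive formulae $\phi_i$, possibly with free variables, and rationals $v_i$. It denotes the function equal to $v_i$ where $\phi_i$ holds. Case statements are effectively closed under sums and products, by conjoining their conditions. They are also closed under maximization over actions. If $v_1>\dots>v_m$, the maximum equals $v_i$ exactly when

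$$\exists a\,\phi_i(a)\ \wedge\ \bigwedge_{j<i}\neg\exists a\,\phi_j(a).\tag{2}$$

Minimization is symmetric.

In a *first-order Markov game*, $\gamma$ is rational and $R(a,b)$ is a case statement. Each pair of action types has finitely many deterministic outcomes, chosen by nature with probabilities given by case statements. Outcomes leave the set of objects unchanged. Successor state axioms give the truth of each atom after an outcome as a formula about the state before it.

Substituting these formulae for atoms is *regression*. If $V$ is a case statement, regression and Eq. (1) produce a case statement for $Q^V(a,b)$.

### 3.2 Classes of States

A family of sets *shatters* $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. The *VC dimension* of the family is the largest size of a shattered set. A class $\mathcal K$ of states is *NIP* if, for every formula $\phi(\vec x,\vec y)$, the VC dimension of the family

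$$\big\{\{\vec u: s\models\phi(\vec u,\vec v)\}:\vec v\text{ in }s\big\}$$

is bounded as $s$ ranges over $\mathcal K$.

For example, states with unary and binary relations form an NIP class whenever their underlying graphs come from a nowhere dense class [Adler and Adler, 2014]. This covers planar graphs, graphs of bounded degree, and forests. In particular, it covers logistics states in which each box is in one city or truck and each truck is in one city.

We call $\mathcal K$ *closed* if every transition from a state of $\mathcal K$ leads to a state of $\mathcal K$.

## 4 Dynamic Programming with First-Order Games

### 4.1 A Symbolic Minimax Backup

Fix $k\ge1$, and restrict one player to choosing uniformly from a list of $k$ actions, with repetitions allowed. This gives

$$\mathrm{val}_k^-(Q)=\max_{a_1,\dots,a_k}\min_b\frac1k\sum_iQ(a_i,b),\qquad
\mathrm{val}_k^+(Q)=\min_{b_1,\dots,b_k}\max_a\frac1k\sum_iQ(a,b_i).$$

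We have $\mathrm{val}_k^-\le\mathrm{val}\le\mathrm{val}_k^+$. All three operators are monotone and commute with adding a constant, so they are nonexpansive in the supremum norm. By Eq. (2), $\mathrm{val}_k^\pm$ map case statements to case statements. We can therefore compute, without reference to any domain,

$$L^0=0,\quad L^{h+1}=\mathrm{val}_k^-(Q^{L^h}),\qquad U^0=1,\quad U^{h+1}=\mathrm{val}_k^+(Q^{U^h}).\tag{3}$$

By induction, $L^h\le L^{h+1}\le V^*\le U^{h+1}\le U^h$ in every state.

The agent's policy is the first-order condition

$$\pi(a_1,\dots,a_k)\ \equiv\ \forall b.\ \frac1k\sum_iQ^{L^h}(a_i,b)\ge L^h.\tag{4}$$

Some list satisfies it in every state, because $L^{h+1}\ge L^h$. The agent takes any such list and plays a uniformly random member. Whatever the opponent does, the quantity

$$(1-\gamma)\sum_{t<m}\gamma^tR_t+\gamma^mL^h(s_m)$$

has nondecreasing expectation in $m$. Letting $m\to\infty$ shows that the agent's expected payoff is at least $L^h(s_0)$. The symmetric policy for the opponent holds the payoff to at most $U^h(s_0)$.

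### 4.2 Closing the Gap

Let $\mathcal K$ be closed and NIP, and take all norms over $\mathcal K$. We use the following form of the theorem of Vapnik and Chervonenkis [1971]. Given $D$ and $\eta>0$, every sufficiently large $k$ has this property: for any distribution on a finite set and any family of VC dimension at most $D$, some list of $k$ points gives every set in the family a frequency within $\eta$ of its probability.

Consider first a case statement $Q(a,b)$ with conditions $\phi_1,\dots,\phi_m$ and values in $[0,1]$. In each state, form the family of all sets $\{a:\phi_i(a,b)\}$, as $i$ and $b$ vary. For each $i$ and each pair of action types, NIP bounds the VC dimension. By Sauer's lemma, bounded VC dimension is equivalent to a polynomial bound on the number of intersections with a finite set. Such a bound survives combining the finitely many indices and types. Hence the whole family has VC dimension bounded over $\mathcal K$.

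Apply the VC theorem to an optimal mixed action, with tolerance $\eta/m$. The resulting list has payoff within $\eta$ of that mixed action against every $b$. The same argument applies to the opponent, so

$$\|\mathrm{val}_k^\pm(Q)-\mathrm{val}(Q)\|\le\eta\quad\text{for all sufficiently large }k.\tag{5}$$

We cannot apply this directly to Eq. (3), whose formulae themselves depend on $k$. We first construct a case statement close to $V^*$. Put $W^0=0$ and $W^{i+1}=\mathrm{val}^-_{k_i}(Q^{W^i})$, choosing each $k_i$ by Eq. (5) with tolerance $(1-\gamma)\eta/2$. Since $\mathcal K$ is closed,

$$\|W^{i+1}-V^*\|\le\gamma\|W^i-V^*\|+(1-\gamma)\eta/2.$$

So some $W=W^i$ satisfies $\|W-V^*\|\le\eta$.

Now apply Eq. (5) to the fixed case statement $Q^W$. By nonexpansiveness, $\|\mathrm{val}_k^\pm(Q^{V^*})-V^*\|\le3\eta$ for all large $k$. For such $k$,

$$\|L^{h+1}-V^*\|\le\gamma\|L^h-V^*\|+3\eta,$$

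and hence $\|L^h-V^*\|\le\gamma^h+3\eta/(1-\gamma)$. The same bound holds for $U^h$. Taking $\eta=(1-\gamma)\varepsilon/12$ gives:

**Theorem 1** *For every first-order Markov game and all $k,h\ge1$, Eq. (3) computes case statements with $L^h\le V^*\le U^h$ in every finite state. The policy (4) and its counterpart for the opponent secure these bounds. If $\mathcal K$ is closed and NIP, then for each $\varepsilon>0$ there is a $k_0$ such that $U^h-L^h\le\varepsilon$ throughout $\mathcal K$ whenever $k\ge k_0$ and $\gamma^h\le\varepsilon/4$.*

The number $k_0$ depends only on the game, $\mathcal K$ and $\varepsilon$. We do not claim to compute it for an arbitrary class. Since the bounds are valid for every $k$, their quality can be checked at any state of interest.

### 4.3 An Illustration

A shipper sends one of $m\ge1$ trucks while an inspector selects one to stop. The shipper earns 1 if the two trucks differ. This one-shot game has value $1-1/m$, so no finite case statement is exact. Eq. (3) gives

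$$L^1=1-\lceil k/m\rceil/k,\qquad U^1=1-\lfloor k/m\rfloor/k.$$

Both bounds only require counting trucks up to $k+1$, and they differ by at most $1/k$.

Suppose instead that the inspector selects a checkpoint $c$, and that truck $t$ is stopped when $Passes(t,c)$ holds. If the graph of $Passes$ is planar, Theorem 1 applies. If $Passes$ is unrestricted, the game is an arbitrary zero-one matrix. We turn to that case next.

## 5 The Cost of an Unrestricted Minimax Backup

Our circuits are nonuniform. They have AND and OR gates of unbounded fan-in, and negations are free. *Size* counts wires, and *depth* counts AND and OR gates along a path. A *randomized circuit* is a distribution over circuits obeying the stated bounds. Logarithms are to base 2 unless written $\ln$.

On $n\ge2$ objects, a sentence of length $q$ unfolds into a circuit of depth $O(q)$ and size $n^{O(q)}$. This remains true if the sentence uses *built-in relations*, that is, arbitrary relations fixed independently of the input bits.

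Fix $0<\alpha<\beta<1$. A circuit on $n\times n$ zero-one matrices *separates* if it accepts every matrix of value at least $\beta$ and rejects every matrix of value at most $\alpha$. A randomized circuit must do so with probability at least $2/3$ on each such matrix. Let $S_{\alpha,\beta}(n,d)$ be the least size of a deterministic separating circuit of depth at most $d$.

### 5.1 Retiring Actions at Random

A *line* is a row or a column. A *term* is a conjunction of literals on distinct matrix positions. Its *width* is the number of lines that contain those positions. A *$w$-DNF* is a disjunction of terms of width at most $w$. In particular, a 0-DNF is constant.

Fix $0<\delta\le1/2$ and an integer $w\ge2$, and let $p=(\delta/32)^w$. A *random restriction* $\omega$ consists of the following independent choices. Each line is *live* with probability $p$, and otherwise *retired*. Each position has three random bits, called its *seeds*. The status of its two lines decides which seed is used:

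| Row | Column | Entry |
|---|---|---|
| retired | retired | first seed, equal to 1 with probability $1/2$ |
| retired | live | second seed, equal to 1 with probability $\delta$ |
| live | retired | third seed, equal to 1 with probability $1-\delta$ |
| live | live | left free |

For small $\delta$, a live action thus usually beats a retired one. The unused seeds are part of $\omega$. Keeping them lets us change the status of a line, and with it the bias of its entries, while changing only one factor of $\Pr(\omega)$.

Let $F$ be a $w$-DNF with its terms in a fixed order, and let $0\le\ell\le w$. Write $F|_\omega$ for the resulting function of the free entries. We bound the probability that $\neg F|_\omega$ is not an $\ell$-DNF.

**Searching for a certificate.** Fix $\omega$ and an assignment $x$ to the free entries that makes $F$ false. For a set $X$ of live lines, the *view* $(\omega,X,x)$ consists of the entries for which each of the two lines is retired or belongs to $X$. The view hides every entry on a live line outside $X$, even the entries that $\omega$ has fixed. It depends on $x$ only through the entries *inside* $X$, meaning those with both lines in $X$.

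Start with $X_0=\emptyset$. At step $i$:

- If $|X_{i-1}|>\ell$, the search *overflows*.
- Otherwise, if the view $(\omega,X_{i-1},x)$ falsifies every term, the search *succeeds*.
- Otherwise, let $\tau_i$ be the first term that the view does not falsify. Let $Z_i$ be its set of live lines outside $X_{i-1}$, and put $X_i=X_{i-1}\cup Z_i$.

The set $Z_i$ is nonempty. If it were empty, $\tau_i$ would lie entirely in the view and would be true, contrary to the choice of $x$.

When the search succeeds with a set $X$, the values of $x$ inside $X$ form a term of width at most $\ell$. This term holds at $x$ and implies $\neg F|_\omega$. So if the search succeeds for every $x$ that falsifies $F|_\omega$, then $\neg F|_\omega$ is an $\ell$-DNF.

Otherwise, call $\omega$ *bad*, and fix an $x$ for which the search overflows. Let $\tau_1,\dots,\tau_e$ be the terms found, and let $u=|X_e|$. Then $\ell<u\le\ell+w\le2w$.

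**Encoding a bad restriction.** Put $\omega_{e+1}=\omega$. For $i=e,\dots,1$, obtain $\omega_i$ from $\omega_{i+1}$ in two steps. First retire the lines in $Z_i$. Then, at each position of $\tau_i$ on a line of $Z_i$, overwrite the seed now in use so that the literal is true.

In total, $u$ lines change status and at most $uw$ seeds are overwritten. Since $p\le1/2$,

$$\Pr(\omega)\le(2p)^u\,\delta^{-uw}\Pr(\omega_1).\tag{6}$$

We claim that $\tau_i$ is the first term not falsified by the view $(\omega_i,X_{i-1},x)$. No position of the original view $(\omega,X_{i-1},x)$ lies on a line of $Z_i\cup\dots\cup Z_e$. The new view therefore contains the original one, with the same values, and still falsifies all terms before $\tau_i$. Each position of $\tau_i$ either belongs to the original view, where its literal is true, or lies on a line of $Z_i$, where we have just made it true. This proves the claim.

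Along with $\omega_1$, record the following advice, in order of the steps:

1. For each line in each $Z_i$, its index among the lines of $\tau_i$, and a bit saying whether it is the last line of $Z_i$.
2. The old values of the overwritten seeds, padded to $uw$ bits.
3. The values of $x$ inside $X_e$, padded to $uw$ bits. There are at most $u^2/4\le uw$ of them.

For a given $u$, there are at most $(2w)^u4^{uw}\le8^{uw}$ advice strings.

The advice and $\omega_1$ determine $\omega$. Suppose we know $\omega_i$, $X_{i-1}$ and the values of $x$ inside $X_{i-1}$, as we do for $i=1$. The claim identifies $\tau_i$. The first part of the advice then gives $Z_i$, and hence tells us which seeds were overwritten at this step. Restoring them and making $Z_i$ live yields $\omega_{i+1}$. The third part supplies the values inside $X_i$, and we continue.

Summing Eq. (6), the bad restrictions with a given $u$ have total probability at most

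$$\big(2p(8/\delta)^w\big)^u=(2\cdot4^{-w})^u\le2^{-wu}.$$

Summing over $u>\ell$ proves:

**Lemma 1** *If $F$ is a $w$-DNF and $0\le\ell\le w$, then $\neg F|_\omega$ is an $\ell$-DNF except with probability at most $2^{1-w(\ell+1)}$.*

### 5.2 The Lower Bound

Given $n$ and $d\ge1$, set

$$\delta=\tfrac12\min(\alpha,1-\beta),\qquad w=\left\lfloor\frac{\log n}{2d\log(32/\delta)}\right\rfloor,$$

and assume for now that $w\ge5$. Apply $d$ random restrictions in succession, each to the submatrix left free by the previous one. Let $M^1$ be the result of filling the final free submatrix with ones, and $M^0$ the result of filling it with zeros.

**The two games have different values.** Each line survives all rounds independently, with probability $p^d\ge n^{-1/2}$. By the Chernoff bound, at least $\sqrt n/2$ rows and $\sqrt n/2$ columns survive, except with probability at most $2e^{-\sqrt n/8}$.

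Condition on the status of all lines in all rounds, and suppose that this many survive. A surviving row was live in the round in which any given column was retired. So the entries of a retired column in the surviving rows are independent, and each is 1 with probability $1-\delta$. By Hoeffding's inequality, their average is at least $1-2\delta$ except with probability at most $e^{-\delta^2\sqrt n}$. Likewise, a retired row averages at most $2\delta$ over the surviving columns, with the same error bound.

When all these events hold, the uniform distribution on surviving rows guarantees $1-2\delta$ in $M^1$. The uniform distribution on surviving columns concedes at most $2\delta$ in $M^0$. A union bound over the lines gives, uniformly in $d$,

$$\Pr\big[\mathrm{val}(M^1)\ge\beta\text{ and }\mathrm{val}(M^0)\le\alpha\big]=1-o(1).\tag{7}$$

**A small circuit cannot tell them apart.** Take a circuit of depth at most $d$ and size at most $2^{w^2-4}$. Call a function *simple* if both it and its negation are $w$-DNFs. Inputs are simple, and restrictions preserve simplicity.

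Suppose that all gates of depth less than $i$ are simple after $i-1$ rounds. An OR gate of depth $i$ is then a $w$-DNF, and so is the negation of an AND gate of depth $i$. By Lemma 1 with $\ell=w$, round $i$ makes such a gate simple except with probability at most $2^{-w^2}$. Hence, except with probability at most $1/16$, all gates of depth less than $d$ are simple after $d-1$ rounds.

In that event the output or its negation is a $w$-DNF. By Lemma 1 with $\ell=0$, the last round makes it constant except with probability at most $2^{1-w}\le1/16$.

The circuit therefore gives different answers on $M^0$ and $M^1$ with probability at most $1/8$. By averaging, the same holds for a randomized circuit. But by Eq. (7), a separating circuit accepts $M^1$ and $M^0$ with probabilities that differ by at least $1/3-o(1)$. For large $n$, its size $S$ must thus exceed $2^{w^2-4}$.

If instead $w<5$, then $\log n/d$ is bounded by a constant. In both cases, every separating circuit of size $S$ and depth $d$, randomized or not, satisfies

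$$\log(S+n)=\Omega\big((\log n/d)^2\big).\tag{8}$$

**Policies are as hard as values.** A *sampler* is a randomized circuit that outputs a row. Fix $0<\varepsilon<1/2$, and suppose that the output distribution of a sampler guarantees $\varepsilon$ on every matrix of value at least $1-\varepsilon$.

Run $K=\lceil2\varepsilon^{-2}\ln(3n)\rceil$ independent copies. Accept if every column has more than $\varepsilon K/2$ ones in the sampled rows. This never accepts a matrix of value at most $\varepsilon/2$. By Hoeffding's inequality, it accepts a matrix of value at least $1-\varepsilon$ with probability at least $2/3$. The test for each column is a function of $K=O(\log n)$ bits, so the new circuit has depth $d+O(1)$ and size $KS+n^{O(1)}$. It follows that Eq. (8) also holds for the sampler.

This covers the natural first-order policies. A policy of the form (4) yields a sampler of constant depth and polynomial size, by taking the first satisfying list. So does uniform choice from a definable set of actions, by taking its first member in a random order.

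### 5.3 A Matching Upper Bound

For use in Section 6, we now allow entries from any fixed finite set $E\subseteq[0,1]$, each coded by $O(1)$ bits. Fix $0<\varepsilon\le1$. Constants may depend on $E$ and $\varepsilon$.

**The sequential process.** We use randomized multiplicative weights in the style of [Grigoriadis and Khachiyan, 1995]. Let $\lambda=\varepsilon/2$ and $T=\lceil32\varepsilon^{-2}\ln n\rceil$. In round $t=1,\dots,T$, draw a row $r_t$ from $\mu_t$ and, independently, a column $c_t$ from $\nu_t$, where

$$\mu_t(r)\propto\exp\Big(-\lambda\sum_{j<t}\big(1-M(r,c_j)\big)\Big),\qquad
\nu_t(c)\propto\exp\Big(-\lambda\sum_{j<t}M(r_j,c)\Big).\tag{9}$$

On any sequence of losses in $[0,1]$, exponential weights has regret at most $(\ln n)/\lambda+\lambda T/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Here this is at most $\varepsilon T/8$. Therefore

$$\bar v:=\max_r\frac1T\sum_tM(r,c_t)\le\frac1T\sum_tM(\mu_t,c_t)+\frac\varepsilon8,$$

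$$\underline v:=\min_c\frac1T\sum_tM(r_t,c)\ge\frac1T\sum_tM(r_t,\nu_t)-\frac\varepsilon8.$$

The two sums on the right have the same expectation, so $\mathbb E[\bar v-\underline v]\le\varepsilon/4$. Also $\underline v\le\mathrm{val}(M)\le\bar v$ always. By Markov's inequality, $\underline v\ge\mathrm{val}(M)-\varepsilon$ with probability at least $3/4$.

**Sampling in advance.** Divide the rounds into phases of length at most $B$, where $1\le B\le T$. Consider a phase beginning at round $t_0$. For each of its rounds $t$, prepare a separate list of $N=\lceil16Te^B\rceil$ independent *candidates* drawn from $\mu_{t_0}$. Attach to each candidate $r$ an independent uniform number $z\in[0,1]$. Let $r_t$ be the first candidate with

$$z\le\exp\Big(-\lambda\sum_{t_0\le j<t}\big(1-M(r,c_j)\big)\Big).\tag{10}$$

Treat the columns in the same way. This is rejection sampling, and with infinite lists it would reproduce Eq. (9) exactly. Each candidate passes with probability at least $e^{-B}$. So the probability that any of the $2T$ finite lists is exhausted is at most $2Te^{-16T}\le1/8$.

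Each candidate is itself obtained by rejection sampling. We try uniformly random lines, and accept each with probability equal to its unnormalized weight in Eq. (9) at time $t_0$. That weight is at least $e^{-T}$. Allowing $\lceil16TNe^T\rceil=n^{O(1)}$ trials per candidate makes the total probability of running out at most $1/8$.

Whenever a list or a sequence of trials is exhausted, take its last member. The finite procedure achieves $\underline v\ge\mathrm{val}(M)-\varepsilon$ with probability at least $1/2$.

**One phase in constant depth.** Hard-wire all the uniformly random lines and numbers, and represent each selected line by its indicator vector. Three operations take constant depth and polynomial size:

- looking up an entry at selected lines;
- computing any function of $O(\log n)$ bits;
- selecting the first marked item in a list of polynomial length.

Given the earlier phases, these operations compute all candidates of the current phase, and all entries between them.

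There are at most $N^{2B}$ ways to guess which candidate is selected from each list of the phase. Check all guesses in parallel. A guess passes if, in every list, the guessed candidate is the one that would be selected given the guessed earlier rounds. Under a fixed guess, each test (10) depends on at most $B$ known entries. So the check has constant depth and polynomial size. By induction on the rounds, exactly one guess passes, and an OR over the guesses outputs its lines.

A phase thus takes constant depth and size $N^{2B}n^{O(1)}$, where

$$\log N^{2B}=O(B^2+B\log T)=O(B^2+\log n).$$

**Removing the randomness.** Run $O(n^2)$ independent copies in parallel. There are only $|E|^{n^2}$ matrices, so for some fixing of the random choices every matrix has a successful copy. Output the copy with the largest $\underline v$. Each column average is a function of $O(\log n)$ bits, so the minima and the maximum can be found in constant depth by pairwise comparisons. Finally, round $\underline v$ down to a multiple of $\varepsilon$.

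The total depth is at most $c_0(\lceil T/B\rceil+1)$ for a constant $c_0$. Given $d\ge4c_0$, choose $B=\lceil T/(\lfloor d/c_0\rfloor-1)\rceil$, which is $O(1+\log n/d)$. We have shown:

**Lemma 2** *Fix $E$ and $\varepsilon$. For all $n\ge2$ and all $d$ above a constant, there is a circuit of depth at most $d$ and size $2^{O(\log n+(\log n/d)^2)}$ with the following behavior. On every $M\in E^{n\times n}$, it outputs $O(\log n)$ rows whose uniform mixture guarantees $\mathrm{val}(M)-\varepsilon$. It also outputs a nonnegative multiple of $\varepsilon$ in $[\mathrm{val}(M)-2\varepsilon,\mathrm{val}(M)]$.*

Taking $2\varepsilon<\beta-\alpha$ gives a separating circuit. Conversely, a deterministic separating circuit must read an entry of every row. Otherwise it would confuse the zero matrix with a matrix that has one row of ones. Its size is therefore at least $n$. Together with Eq. (8), this proves:

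**Theorem 2** *Fix $0<\alpha<\beta<1$. There are $n_0$ and $d_0$ such that, for all $n\ge n_0$ and $d\ge d_0$,*

$$\log S_{\alpha,\beta}(n,d)=\Theta\left(\log n+\Big(\frac{\log n}{d}\Big)^2\right),$$

*with constants depending only on $\alpha$ and $\beta$. The lower bound holds for every $d\ge1$. In particular, the optimal size at each fixed depth $d\ge d_0$ is $n^{\Theta(\log n)}$, and the optimal depth at polynomial size is $\Theta(\sqrt{\log n})$.*

It follows that a separating sentence for $n\times n$ matrices has length $\Omega((\log n)^{1/3})$, whatever built-in relations it uses. No single sentence works for all domain sizes.

## 6 A Dichotomy for Games on Graphs

A class $\mathcal G$ of finite graphs is *hereditary* if it is closed under induced subgraphs. A *game on $\mathcal G$* is a first-order Markov game with a static edge relation and finitely many unary fluents. Its states are all the labellings of graphs in $\mathcal G$ by these fluents, so they form a closed class.

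The class $\mathcal G$ is *monadically NIP* if its labellings form an NIP class for every finite number of unary predicates. This is the property also called monadic dependence [Baldwin and Shelah, 1985]. When it holds, Theorem 1 applies to every game on $\mathcal G$.

### 6.1 Embedding Arbitrary Matrices

Suppose that $\mathcal G$ is hereditary and not monadically NIP. Dreier *et al.* [2024] prove that, for some $r\ge1$, such a class contains arbitrarily large flipped star $r$-crossings, flipped clique $r$-crossings, flipped half-graph $r$-crossings, or comparability grids. We need only the following common feature of these graphs.

*There are $r\ge1$ and a relation $\bowtie$, either $=$ or $\le$, such that for every $m$ the class contains a graph $G_m$ whose vertices form consecutive layers*

$$\{a_i\},\ \{z^1_{ij}\},\ \dots,\ \{z^r_{ij}\},\ \{b_j\}\qquad(1\le i,j\le m).$$

*After complementing the edges between certain pairs of layers, chosen independently of $m$, the edges between consecutive layers are given by*

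$$a_i\sim z^1_{i'j}\iff i\bowtie i',\qquad z^l_{ij}\sim z^{l+1}_{i'j'}\iff(i,j)=(i',j'),\qquad b_j\sim z^r_{ij'}\iff j\bowtie j'.$$

For the three kinds of crossing, this is part of the definition. A comparability grid joins the comparable pairs of $\{0,\dots,m\}^2$ under the product order. There we take $r=1$, $a_i=(i,0)$, $b_j=(0,j)$ and $z^1_{ij}=(i,j)$, with $\bowtie$ equal to $\le$. For fixed $r$, one choice of kind and complementations occurs for infinitely many $m$, and hence by heredity for all $m$.

Use one unary fluent to mark each layer. A quantifier-free formula then undoes the complementations. From $z=z^1_{ij}$ we can define $a_i$: among the neighbors of $z$ in the first layer, it is the one whose neighborhood in the second layer is least under inclusion. Following the matchings leads from $z$ to $z^r_{ij}$, from which $b_j$ is defined in the same way. So there is a formula $Cell(z,a,b)$, independent of $m$, that holds of exactly the triples $(z^1_{ij},a_i,b_j)$.

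Add a fluent $On$, and define a one-shot game. The agent picks a vertex $a$ marked as first layer, and the opponent picks a vertex $b$ marked as last layer. A player with no marked vertex may pick any vertex. The reward is 1 if

$$\exists z.\ Cell(z,a,b)\wedge On(z),$$

and 0 otherwise.

On $G_m$ with its layers marked, the payoff matrix consists precisely of the bits $On(z^1_{ij})$. A circuit that evaluates or plays this game thus becomes a circuit for arbitrary $m\times m$ matrices when its other inputs are fixed. Since $G_m$ has $n=rm^2+2m$ vertices, $\log n=\Theta(\log m)$, and Eq. (8) carries over.

A case statement with uniform error less than some constant below $1/2$ would separate values near 0 from values near 1, in constant depth and polynomial size. So no such case statement exists.

### 6.2 An Upper Bound for Every Game

Now take any first-order Markov game, and fix a domain of $n$ objects. We approximate value iteration by circuits $W^0=0,W^1,\dots,W^H$, each with outputs in a fixed finite subset of $[0,1]$.

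There are $n^{O(1)}$ pairs of ground actions. Their preconditions, rewards, outcome probabilities and successor states are computable in constant depth and polynomial size. Applying a copy of $W^i$ to each successor state gives the matrix $Q^{W^i}$, whose entries lie in a fixed finite set. Replace each inexecutable action by the first executable one, and duplicate lines to make the matrix square. This does not change the value of the game on executable actions. Let $W^{i+1}$ be the estimate from Lemma 2, with error at most $\theta$.

By contraction, $\|W^H-V^*\|\le\gamma^H+\theta/(1-\gamma)$. Constants $H$ and $\theta$ therefore suffice for any fixed accuracy. Give each application of Lemma 2 depth $\lfloor d/H\rfloor-O(1)$. The whole circuit contains polynomially many such applications and has depth at most $d$. Collecting the results, we obtain:

**Theorem 3** *Let $\mathcal G$ be a hereditary class of finite graphs.*

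*(a) If $\mathcal G$ is monadically NIP, then for every game on $\mathcal G$ and every $\varepsilon>0$, Eq. (3) with suitable $k$ and $h$ yields first-order value bounds and policies that are within $\varepsilon$ of optimal in all states.*

*(b) Otherwise, there is a one-shot game on $\mathcal G$ with rewards 0 and 1 whose value no case statement approximates within any constant less than $1/2$, even with built-in relations. Moreover, fix $0<\varepsilon<1/2$. On graphs of $\mathcal G$ with arbitrarily large numbers $n$ of vertices, a circuit of size $S$ and depth $d$ needs $\log(S+n)=\Omega((\log n/d)^2)$ for either of two tasks: separating value at most $\varepsilon$ from value at least $1-\varepsilon$, or sampling actions so as to guarantee $\varepsilon$ whenever the value is at least $1-\varepsilon$.*

*(c) The value of every first-order Markov game on $n$ objects can be approximated to any fixed accuracy in depth $d$ and size $2^{O(\log n+(\log n/d)^2)}$, for all $d$ above a constant. The constants depend on the game and the accuracy.*

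For polynomial-size circuits, there are thus only two possibilities on a hereditary class. Either every game can be approximated in constant depth, or the hardest games need depth $\Theta(\sqrt{\log n})$.

## 7 Concluding Remarks

We have extended symbolic dynamic programming to discounted zero-sum games on finite domains. For unary fluents on hereditary graph classes, we have identified exactly where it solves every game. On the remaining classes, no first-order method can do so, even with arithmetic or randomization. The reason is that approximate minimax, unlike approximate averaging, cannot be computed in constant depth and polynomial size.

Several questions remain. Theorem 1 allows fluents of any arity, but we have proved its converse only for graphs with unary fluents. The formulae of Eq. (3) can be very large, so a practical implementation would need good simplification and explicit bounds on $k$. We have not determined how the circuit bounds depend on the accuracy, and our deterministic circuits are nonuniform. Finally, it would be useful to know whether the same boundary governs equilibria of general-sum relational games.

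## References

[Adler and Adler, 2014] H. Adler and I. Adler. Interpreting nowhere dense graph classes as a classical notion of model theory. *European J. Combin.*, 36:322–330, 2014.

[Ajtai, 1993] M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, 1–20. AMS, 1993.

[Althöfer, 1994] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199:339–355, 1994.

[Baldwin and Shelah, 1985] J. T. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame J. Formal Logic*, 26(3):229–303, 1985.

[Beame, 1990] P. Beame. Lower bounds for recognizing small cliques on CRCW PRAM's. *Discrete Appl. Math.*, 29:3–20, 1990.

[Boutilier *et al.*, 2001] C. Boutilier, R. Reiter, and B. Price. Symbolic dynamic programming for first-order MDPs. *IJCAI*, 2001.

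[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[da Cunha *et al.*, 2024] A. da Cunha, M. M. Høgsgaard, and K. G. Larsen. Optimal parallelization of boosting. *NeurIPS*, 2024.

[Dreier *et al.*, 2024] J. Dreier, N. Mählmann, and S. Toruńczyk. Flip-breakability: A combinatorial dichotomy for monadically dependent graph classes. *STOC*, 2024.

[Finzi and Lukasiewicz, 2004] A. Finzi and T. Lukasiewicz. Relational Markov games. *JELIA*, 2004.

[Ghaffari and Uitto, 2019] M. Ghaffari and J. Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. *SODA*, 2019.

[Grigoriadis and Khachiyan, 1995] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 18(2):53–58, 1995.

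[Håstad, 1986] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[Joshi *et al.*, 2013] S. Joshi, R. Khardon, P. Tadepalli, A. Raghavan, and A. Fern. Solving relational MDPs with exogenous events and additive rewards. arXiv:1306.6302, 2013.

[Karbasi and Larsen, 2024] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024.

[Lipton and Young, 1994] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[Lyu *et al.*, 2024] X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. *SODA*, 2024.

[Moran and Yehudayoff, 2016] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 63(3), 2016.

[Razborov, 1995] A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 344–386. Birkhäuser, 1995.

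[Sanner and Boutilier, 2009] S. Sanner and C. Boutilier. Practical solution techniques for first-order MDPs. *Artif. Intell.*, 173:748–788, 2009.

[Shapley, 1953] L. S. Shapley. Stochastic games. *PNAS*, 39:1095–1100, 1953.

[Vapnik and Chervonenkis, 1971] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[Wang *et al.*, 2008] C. Wang, S. Joshi, and R. Khardon. First order decision diagrams for relational MDPs. *JAIR*, 31:431–472, 2008.
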